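# Stable Sketches for Vector Sums in Every Norm: The Gaussian Mechanism in Nearly Non-Private Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data sources that summarize a stream of vectors in small memory and must release its sum privately, with error measured in an arbitrary norm. The difficulty is that a summary can be far more sensitive than the sum it approximates. We show that an insensitive summary always exists. For every norm and every fixed $\gamma>0$, streams of $N$ vectors of Euclidean length at most 1 have a deterministic one-pass sketch with relative error $\lambda$ and Euclidean sensitivity $O_\gamma(1)$. Its memory is $O_\gamma(N^\gamma)$ times that of the best non-private algorithm with relative error $\lambda/O_\gamma(N^\gamma)$. No bound depends directly on the dimension. Adding noise gives $(\epsilon,\delta)$-differential privacy with additive error within a constant factor of the Gaussian mechanism on the exact sum. Using public randomness, we extend the result to sliding windows over distributed streams with an untrusted aggregator. Memory means the bits kept between arrivals; we do not bound running time or scratch space.

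## 1 Introduction

Suppose each of $k$ data sources receives a stream of vectors, and an untrusted aggregator wants to follow their sum. Many monitoring tasks have this form. For heavy hitters, the vectors are standard basis vectors and error is measured in the maximum norm. For covariance estimation, they are outer products and the norm is spectral. If hospitals want an analyst to be able to evaluate every candidate logistic model, then each record contributes its loss function, and the error is the maximum over all models.

A source with unlimited memory can add Gaussian noise to the exact sum. A source with no privacy concerns can keep a lossy summary. A source under both constraints must calibrate its noise to the summary, and one changed record may move the summary by as much as its whole approximation error.

Chan, Li, Shi and Xu [6] proposed a paradigm for this situation: summarize a block of the stream, freeze the summary, and perturb it before use. They carried it out for heavy hitters by bounding the sensitivity of the Misra–Gries counters [24]. They also observed that the objects kept by other streaming algorithms resist this treatment. This raises the question of which problems have a summary that is both small and insensitive.

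### 1.1 Results and Contributions

We show that, for Euclidean sensitivity, every vector sum problem has one, up to a subpolynomial overhead. Items have Euclidean length at most 1, and error is measured in an arbitrary seminorm. Let $H(\lambda)$ be the metric entropy, at precision $\lambda$, of the possible averages of items. Even without privacy, relative error $\lambda$ requires $H(2\lambda)-2$ bits (Lemma 1). Below, $\gamma>0$ is any constant.

**A Stable Sketch for Every Norm.** Streams of length at most $N$ have a deterministic sketch with relative error $\lambda$, Euclidean sensitivity $O_\gamma(1)$, and memory
$$A\cdot H(\lambda/A),\qquad A=O_\gamma(N^\gamma)$$
(Theorem 1). For comparison, the exact sum has sensitivity at most 2. Alternatively, both $A$ and the sensitivity can be made $N^{o(1)}$.

**Privacy in Nearly Non-Private Memory.** Let $E$ be the expected error of the Gaussian mechanism on the exact sum. For streams of any length $n$, we obtain $(\epsilon,\delta)$-differential privacy with expected error $\lambda n+O_\gamma(E)$ and memory
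$$A^*\cdot H(\lambda/A^*),\qquad A^*=O_\gamma\big((2+E/\lambda)^\gamma+\log n\big)$$
(Theorem 2). The guarantee becomes useful at the same stream length as the Gaussian mechanism, up to a constant factor. The Euclidean structure is arbitrary, so the result covers every factorization mechanism for every workload of linear queries. Post-processed Gaussian mechanisms, such as the projection mechanism, are covered with an $O_\gamma(n^\gamma)$ loss in error (Corollary 1).

**Continual Monitoring of Distributed Streams.** Given public randomness, $k$ sources can privately report a sliding window of size $W$ using one-way messages. The additive error is $O_\gamma(\sqrt k\log(2/\lambda))$ times that of one Gaussian release. Memory and communication are bounded through $H$, with overhead $O_\gamma(W^\gamma)$ (Theorem 3).

**An Application.** For points in the unit ball of $\mathbb R^d$, we privately release covariance matrices, moment tensors and logistic loss functions, as well as Gaussian kernel densities on the sphere. Up to the overhead and factors depending on the degree, the memory is $d/\lambda+1/\lambda^3$ bits (Section 5).

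**Scope.** The algorithms are non-uniform: their transition rules depend on the problem and may be expensive to evaluate. This is the model in which streaming lower bounds are proved, and in which [23] relates turnstile algorithms to linear sketches. Our benchmark for noise is the Gaussian mechanism. We make no claim about pure differential privacy, or about adaptive mechanisms such as private multiplicative weights [17].

### 1.2 Related Work

**Privatizing Particular Summaries.** The Misra–Gries analysis in [6] needs noise proportional to the number of counters. Lebeda and Tětek [22] removed this dependence, and for heavy hitters their efficient algorithm is sharper than our general theorem. Linear sketches can be privatized directly [26], and have been used for distributed frequency estimation [19]. Private matrix sketches based on random projections have space quadratic in the inverse accuracy [29], whereas the non-private Frequent Directions sketch has linear dependence [15].

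**General Transformations.** Blocki et al. [4] and Tětek [28] privatize approximation algorithms by adding noise on the scale of the approximation error. Gogate, Tomashevsky and Zhou [16] give a transformation for continual release of monotone scalar statistics. For a high-dimensional output, hiding the approximation error in this way incurs a dimension-dependent loss. We build a summary whose error changes little between adjacent streams, so that the error need not be hidden. To our knowledge, no earlier transformation keeps the noise of the Gaussian mechanism for arbitrary norms.

**Memory Lower Bounds.** Privacy can require much more memory. Dinur et al. [9] show this, under cryptographic assumptions, when a summary need only answer one later query correctly. Epasto, Lyu and Manurangsi [14] show it unconditionally for user-level privacy. Our setting differs from both: the entire sum must be accurate, and each individual contributes one item.

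**Gaussian Noise and Continual Release.** For linear queries at high accuracy, the best correlated Gaussian noise is optimal up to polylogarithmic factors [13, 25]. Our sliding window protocol uses the dyadic blocks of [7, 11] and the level-dependent accuracy of [2], following [6]. Its messages use minimal random coding [18], which was applied to private mechanisms in [27].

**Stable Approximation.** Cohen, DeVore, Petrova and Wojtaszczyk [8] combined the Johnson–Lindenstrauss lemma with Kirszbraun's theorem. They showed that a set of small Euclidean entropy has a low-dimensional Lipschitz approximation, and our Lemma 3 is their construction. We have an entropy bound only in an unrelated norm, and the Euclidean entropy may be enormous. Lemma 2, which connects the two norms, is our main technical contribution.

## 2 Preliminaries

### 2.1 Notations and Conventions

Let $V$ be a finite-dimensional Euclidean space with norm $|\cdot|$, and let $\|\cdot\|$ be any seminorm on $V$. Write $B(x,s)=\{z:\|z-x\|\le s\}$. The words *Lipschitz* and *nearest*, and the notation $\mathrm{dist}$, refer to $|\cdot|$ unless stated otherwise. The logarithm $\log$ is binary, and $c,c_0,c_1$ are absolute constants.

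**Fact 1** (Johnson–Lindenstrauss [20]). *Let $h\ge1$ and $0<\theta\le1$. Any set of at most $2^h$ points of $V$ can be mapped into $\mathbb R^\kappa$, with $\kappa\le c_0h/\theta^2$, so that every distance is multiplied by a factor in $[1,1+\theta]$.*

**Fact 2** (Kirszbraun [21]). *A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.*

**Fact 3** (Volume bound). *A ball of radius $r$ in a $\kappa$-dimensional normed space is covered by at most $(1+2r/\rho)^\kappa$ balls of radius $\rho$ centered in it.*

### 2.2 Problem Setup

Items come from a set $\mathcal U\subseteq V$ with $|u|\le1$ for all $u\in\mathcal U$. A stream $\sigma$ is fixed in advance and delivers one item per time step. We write $\mathrm{sum}(\sigma)$ for the sum of its items.

For example, take a matrix of linear queries factored as $RS$, where the columns of $S$ have length at most 1. Let $\mathcal U$ be these columns and let $\|z\|=\|Rz\|_\infty$. Adding Gaussian noise to the sum is then the corresponding factorization mechanism.

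An algorithm uses $s$ bits of *memory* if it has at most $2^s$ possible states between arrivals. Its next state and its output are arbitrary, possibly randomized, functions of its state, the new item and the time.

**Definition 1 (Entropy).** *Let $K_m$ be the set of averages of $m$ items, with repetition allowed. A $\lambda$-net of $K_m$ is a subset of $K_m$ that has a point within $\|\cdot\|$-distance $\lambda$ of each point of $K_m$. Let $\mathcal N(K_m,\lambda)$ be the least size of such a net, and put*
$$H_n(\lambda)=1+\max_{1\le m\le n}\log\mathcal N(K_m,\lambda).$$

### 2.3 Defining Privacy

Two streams are *adjacent* if they differ at one time step. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(\sigma)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\sigma')\in\mathcal O]+\delta$$
for all adjacent $\sigma,\sigma'$ and all events $\mathcal O$. For a protocol, $\mathcal M(\sigma)$ consists of all of one source's messages together with the public randomness. The *sensitivity* of a vector-valued function $y$ is the supremum of $|y(\sigma)-y(\sigma')|$ over adjacent streams.

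Throughout, $0<\epsilon,\delta<1$, $\tau=\sqrt{2\ln(4/\delta)}/\epsilon$, and $G$ is a standard Gaussian vector.

**Fact 4** (Gaussian mechanism [12, Theorem 3.22]). *If $y$ has sensitivity at most $\Delta$, then $y+\Delta\tau G$ is $(\epsilon,\delta/2)$-differentially private.*

### 2.4 Defining Utility

The *error* of an estimate $y$ is $\|y-\mathrm{sum}(\sigma)\|$. An algorithm has *relative error* $\lambda$ if its error after $m$ items is at most $\lambda m$.

Our benchmark for noise is
$$E=2\tau\,\mathbb E\|G\|,$$
the expected error of Fact 4 applied to the exact sum with $\Delta=2$. Our benchmark for memory is the entropy, for the following standard reason. The proof is in Appendix A.

**Lemma 1 (Non-Private Memory).** *Let $\lambda>0$.*

1. *Suppose that, on every stream of each length $m\le n$, an algorithm has error at most $\lambda m$ with probability at least $2/3$. Then it uses at least $H_n(2\lambda)-2$ bits, even if it has free access to a random tape.*
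2. *There is a deterministic algorithm with relative error $\lambda$ up to time $n$ that uses $(1+\log n)\,H_n(\lambda/(1+\log n))$ bits.*

## 3 Achieving Low Sensitivity

### 3.1 Roadmap

Rounding to a net gives a short description, but the result jumps when the input crosses a cell boundary. We need a rounding with a short description and only tiny jumps. We proceed in three steps.

1. **Anchoring.** A set covered by few Euclidean balls can be moved slightly, in a Lipschitz way, onto a low-dimensional set. The moved points are called *anchors*.
2. **Averaged projection.** We project the anchor of $x$ onto $B(x,s)$, which restores accuracy in $\|\cdot\|$, and average over $L$ radii $s$. The result is almost determined by the anchor and the cell of $x$. It therefore lies in a union of Euclidean balls smaller by a factor of order $\sqrt L$. Section 3.2 alternates these two steps.
3. **Merging.** Section 3.3 applies the resulting rounding at the nodes of a shallow merge-and-reduce tree [1, 3].

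For the maximum norm and the anchor $0$, the projection in the second step moves each coordinate toward zero by up to $s$. It thus generalizes the decrement step of Misra and Gries.

### 3.2 Stable Rounding

**Lemma 2 (Stable Rounding).** *Let $X\subseteq V$ be finite, with Euclidean diameter at most $R$, where $R>0$. Suppose $X$ is a union of at most $2^h$ sets of $\|\cdot\|$-diameter at most 2, where $h\ge1$. For all integers $J,L\ge1$ there is a map $Q:X\to V$ with the following properties.*

1. *Stability: $|Q(x)-Q(x')|\le4\sqrt J\,|x-x'|+2R\,(8/\sqrt L)^J$.*
2. *Utility: $\|Q(x)-x\|\le4JL+2$.*
3. *The map takes at most $2^{h(c_1J^2\log(2L))^J}$ values.*

The jump in the first property decreases like $L^{-J/2}$, while the error in the second grows only like $JL$. The proof uses two lemmas, which are proved in Appendix B.

**Lemma 3 (Anchors, after [8]).** *Let $Y\subseteq V$ be covered by at most $2^h$ Euclidean balls of radius $r$, where $h\ge1$. Let $0<\theta\le1$ and $\rho>0$. There is a $(1+\theta)$-Lipschitz map $P:V\to V$ such that $|P(y)-y|\le3r$ for $y\in Y$, and $P(Y)$ is covered by at most*
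$$2^h(1+4r/\rho)^{c_0h/\theta^2}$$
*Euclidean balls of radius $\rho$.*

Let $T_s(x,p)$ be the point of $B(x,s)$ nearest to $p$. For $t\ge0$, define
$$F_t(x,p)=\frac1L\sum_{i=1}^LT_{t+4i-2}(x,p).$$

**Lemma 4 (Averaged Projection).** *For all $x,x',p,p'\in V$:*

- *(a) $\|F_t(x,p)-x\|\le t+4L$;*
- *(b) $|F_t(x,p)-F_t(x',p')|^2\le|x-x'|^2+|p-p'|^2$;*
- *(c) if $\|x-x'\|\le2$, then $|F_t(x,p)-F_t(x',p)|\le\dfrac2{\sqrt L}\,\mathrm{dist}(p,B(x',t))$.*

The bound in (c) does not involve $|x-x'|$, which may be very large.

*Proof of Lemma 2.* Partition $X$ into at most $2^h$ *cells* of $\|\cdot\|$-diameter at most 2. Put $c_1=3c_0+2$ and
$$r_j=R(8/\sqrt L)^j,\qquad h_j=h(c_1J^2\log(2L))^j,\qquad \Lambda_j^2=\sum_{i=0}^j(1+1/J)^{2i}.$$
For $j=0,\dots,J$ we construct a map $f_j:X\to V$ and a partition of $X$ into at most $2^{h_j}$ *parts*. Each part lies inside one cell and has a chosen representative. Writing $x^*$ for the representative of the part containing $x$, we maintain three conditions:

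- (i) $\|f_j(x)-x\|\le4jL$;
- (ii) $f_j$ is $\Lambda_j$-Lipschitz;
- (iii) $|f_j(x)-f_j(x^*)|\le r_j$.

**Base case.** Take $f_0(x)=x$, and let the parts be the cells.

**Induction step.** By (iii), $f_j(X)$ is covered by at most $2^{h_j}$ Euclidean balls of radius $r_j$. Apply Lemma 3 to this set with $\theta=1/J$ and $\rho=r_j/\sqrt L$, obtaining $P$. Let $t=4jL$ and define
$$p(x)=P(f_j(x)),\qquad f_{j+1}(x)=F_t(x,p(x)).$$
Condition (i) follows from Lemma 4(a). Condition (ii) follows from Lemma 4(b), because $\Lambda_{j+1}^2=1+(1+1/J)^2\Lambda_j^2$.

Assign each $x$ to one of the $\rho$-balls from Lemma 3 that contains $p(x)$. Two points belong to the same new part if they have the same cell and the same ball. The logarithm of the number of new parts is at most
$$h+h_j+c_0J^2h_j\log(1+4\sqrt L)\le h_{j+1},$$
since $h\le h_j$ and $\log(1+4\sqrt L)\le3\log(2L)$.

Choose any representatives for the new parts. Then $\|x-x^*\|\le2$ and $|p(x)-p(x^*)|\le2\rho$. Also $f_j(x^*)\in B(x^*,t)$ by (i), so $\mathrm{dist}(p(x^*),B(x^*,t))\le3r_j$. Lemma 4(b) and (c) give
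$$
\begin{aligned}
|f_{j+1}(x)-f_{j+1}(x^*)|
&\le|F_t(x,p(x))-F_t(x,p(x^*))|+|F_t(x,p(x^*))-F_t(x^*,p(x^*))|\\
&\le\frac{2r_j}{\sqrt L}+\frac{6r_j}{\sqrt L}=r_{j+1}.
\end{aligned}
$$
This is (iii).

**The final map.** Set $Q(x)=f_J(x^*)$, using the last partition. It takes at most $2^{h_J}$ values, and
$$\|Q(x)-x\|\le\|f_J(x^*)-x^*\|+\|x^*-x\|\le4JL+2.$$
By (ii) and (iii), $|Q(x)-Q(x')|\le\Lambda_J|x-x'|+2r_J$. Finally, $\Lambda_J^2\le e^2(J+1)\le16J$. □

### 3.3 The Stable Sketch

For integers $N\ge2$ and $D\ge1$, define
$$\Delta(D)=2(6D)^D,\qquad A(N,D)=N^{2/D}(cD\log N)^{4D^2},$$
where $c$ is a sufficiently large absolute constant. Note that $\Delta(D)\le A(N,D)$.

**Theorem 1 (Stable Sketch).** *Let $\lambda>0$ and $A=A(N,D)$. For every item set $\mathcal U$ and every seminorm as in Section 2, there is a deterministic algorithm with the following properties at every time $m\le N$.*

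1. *Stability: its output has sensitivity at most $\Delta(D)$.*
2. *Utility: its error is at most $\lambda m$.*
3. *It uses at most $A\cdot H_N(\lambda/A)$ bits of memory.*

Taking $D=\lceil3/\gamma\rceil$ gives $\Delta=O_\gamma(1)$ and $A=O_\gamma(N^\gamma)$. For large $N$, taking $D=\lceil(\log N/\log\log N)^{1/3}\rceil$ gives
$$\Delta\le A=\exp\!\big(O((\log N)^{2/3}(\log\log N)^{1/3})\big).$$

**Scheme Description.** Put
$$b=\lceil N^{1/D}\rceil,\quad J=D^2,\quad L=\lceil64N^{2/J}\rceil,\quad \lambda_0=\lambda/A,\quad h=H_N(\lambda_0).$$
A *level-$l$ block* is an aligned interval of $b^l$ time steps. We use the levels with $b^l\le N$, so $l\le D$. The *summary* of a block approximates the average of its items and is defined recursively.

- At level 0, the summary is a point within $\|\cdot\|$-distance $\lambda_0$ of the item, chosen by a fixed rule from a smallest $\lambda_0$-net of $\mathcal U$.
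- At level $l\ge1$, the summary is $Q_l(x)$, where $x$ is the average of the summaries of the $b$ children. The map $Q_l$ is chosen below.

```
Algorithm 1: Stable Sketch
for each arriving item:
    store its level-0 summary
    while some level l-1 holds b summaries:
        let x be their average, and delete them
        store Q_l(x) at level l
    output the sum of b^l * y over all stored summaries y,
        where l is the level of y
```

*Proof of Theorem 1.* Let $e_l=(13JL)^l\lambda_0$ and $\Delta_l=2(6D)^l$. We choose the maps $Q_l$ inductively so that the level-$l$ summary takes finitely many values and satisfies two conditions:

- it is within $\|\cdot\|$-distance $e_l$ of the average of its block;
- it moves by at most $\Delta_l/b^l$ in Euclidean norm when one item is replaced.

Both conditions hold at level 0, because net points belong to $\mathcal U$.

Let $l\ge1$, and let $X_l$ be the finite set of child averages $x$ that arise from some block of $b^l$ items. Each such $x$ is within $\|\cdot\|$-distance $e_{l-1}$ of a point of $K_{b^l}$. Hence $X_l$ is covered by at most $2^h$ balls $B(\cdot,2e_{l-1})$.

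Replacing one item changes one child, and so moves $x$ by at most $\Delta_{l-1}/b^l$. Any two blocks are connected by at most $b^l$ replacements. Thus $X_l$ has Euclidean diameter at most $\Delta_{l-1}$.

Let $Q_l$ be given by Lemma 2 for $X_l$, with seminorm $\|\cdot\|/(2e_{l-1})$ and $R=\Delta_{l-1}$.

**Utility.** The new summary is within
$$e_{l-1}+2e_{l-1}(4JL+2)\le e_l$$
of the block average. Since $L\le65N^{2/J}$,
$$e_D\le(845D^2)^DN^{2/D}\lambda_0\le A\lambda_0=\lambda.$$
The stored blocks partition the first $m$ time steps, so the output has error at most $\lambda m$.

**Sensitivity.** The choice of $L$ gives $(8/\sqrt L)^J\le1/N\le b^{-l}$. Replacing one item therefore moves the new summary by at most
$$4D\,\frac{\Delta_{l-1}}{b^l}+\frac{2\Delta_{l-1}}{b^l}\le\frac{\Delta_l}{b^l}.$$
This completes the induction. A replaced item lies in exactly one stored block, so the output moves by at most $\Delta_D=\Delta(D)$.

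**Memory.** At most $(D+1)(b-1)\le2DN^{1/D}$ summaries are stored, and their levels are determined by the time. Since $\log(2L)\le10\log N$, each takes at most $h(10c_1D^4\log N)^{D^2}$ bits. The total is at most $Ah$ when $c$ is large enough. □

## 4 Achieving Differential Privacy

### 4.1 A Single Stream

Adding noise to the output of Theorem 1 already gives privacy. To keep the overhead small on long streams, we release one block at a time.

**Theorem 2 (Private Sums).** *Let $n\ge2$, $\lambda>0$, $D\ge1$ and $\Delta=\Delta(D)$. Put*
$$N=\min\{n,\max\{2,\lceil4\Delta E/\lambda\rceil\}\},\qquad A^*=8(A(N,D)+\log n).$$
*There is a one-pass algorithm for streams of length $n$ with the following properties.*

1. *It is $(\epsilon,\delta)$-differentially private.*
2. *Its expected error is at most $\lambda n+\Delta E$.*
3. *It uses at most $A^*H_n(\lambda/A^*)$ bits. This is at most $A^*(S+2)$, where $S$ is the memory of any algorithm as in Lemma 1(1) with parameter $\lambda/(2A^*)$.*

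*Proof.* Cut the stream into blocks of length $N$, the last possibly shorter. Consider a block of length $m$ with sum $x$. Run Theorem 1 on it with relative error $\lambda/8$, obtaining $y$, and set $Z=y+\Delta\tau G$ with fresh noise.

Let $v$ be a point of a fixed finite $(\lambda/8)$-net of $K_m$ that minimizes $\|mv-Z\|$. Since $v\in K_m$, it is the average of some $m$ items. Feed these items to the algorithm of Lemma 1(2), run with relative error $\lambda/4$. All of this happens in the transition that ends the block. After the last block, return that algorithm's output.

**Privacy.** The output is a function of the independent vectors $Z$. Replacing an item affects only one of them, which is private by Fact 4.

**Utility.** By the choice of $v$,
$$\|mv-x\|\le2\|Z-x\|+\lambda m/8\le3\lambda m/8+2\Delta\tau\|G\|.$$
The total expected error is therefore at most $5\lambda n/8+\lceil n/N\rceil\Delta E$. Either $N=n$ or $N\ge4\Delta E/\lambda$. In both cases the last term is at most $\lambda n/4+\Delta E$.

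**Memory.** We keep one stable sketch and one instance of Lemma 1(2). Together they use at most $A^*H_n(\lambda/A^*)$ bits. The comparison with $S$ is Lemma 1(1). □

Some mechanisms reduce their error by post-processing the noisy sum, for instance by projecting it onto the set of feasible answers [25]. These can also be run in small memory. The next result is proved in Appendix C.

**Corollary 1 (Post-Processed Gaussian Mechanisms).** *Let $n\ge2$, and let $K$ be the closed convex hull of $\mathcal U\cup-\mathcal U$. Suppose a map $\mathrm{Dec}$ satisfies*
$$\mathbb E\|\mathrm{Dec}(x+2\tau G)-x\|\le E'\quad\text{for every }x\in nK.$$
*Let $\lambda>0$, $D\ge1$ and $A=A(n,D)$. There is an $(\epsilon,\delta)$-differentially private one-pass algorithm for streams of length $n$ with expected error at most $2\lambda n+3AE'$ and memory $A\,H_n(\lambda/A)$.*

### 4.2 Continual Monitoring Across Distributed Streams

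There are now $k$ infinite streams, and we assume $\|u\|\le1$ for all items. At each time $t\ge W$, the aggregator estimates the sum of the last $W$ items of all streams. All parties can read honestly generated public randomness, which is not counted as memory. Define
$$H^*(\lambda)=\sup_{\lambda\le\alpha\le1}\frac\alpha\lambda H_W(\alpha).$$
For example, if $H_W(\alpha)\le h/\alpha$ for all $\alpha\le1$, then $H^*(\lambda)\le h/\lambda$. Let $g_\beta$ be the $(1-\beta/2)$-quantile of $\|G\|$.

**Theorem 3 (Distributed Sliding Windows).** *Let $W\ge2$, $D\ge1$ and $0<\lambda,\beta<1$. Put $A'=4(1+\log W)A(W,D)$. There is a protocol with one-way messages, sent at data-independent times, with the following properties.*

1. *Privacy: the entire transcript of each source, together with the public randomness, is $(\epsilon,\delta)$-differentially private.*
2. *Utility: at each fixed time $t\ge W$, with probability at least $1-\beta$, the error is at most*
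$$\lambda kW+\sqrt{2k}\,\log(16/\lambda)\,\Delta(D)\,\tau g_\beta.$$
3. *Each source uses at most $A'H^*(\lambda/A')$ bits of memory. In any $W$ consecutive steps it sends at most*
$$A'H^*(\lambda/A')+O\!\Big(\frac1\lambda\log\frac{2k}{\lambda\delta\beta}\Big)\ \text{bits}.$$

To obtain the factor $\sqrt k$, the noise of different sources must cancel, so we cannot round the noisy sketches as in Theorem 2. We transmit them by minimal random coding [18, 27]. The following lemma is proved in Appendix C.

**Lemma 5 (Sending a Gaussian Vector).** *Let $\mathcal C\subseteq V$ be finite, $\nu>0$, $0<\eta<1$ and $M=\lceil|\mathcal C|/\eta^2\rceil$. Let $\mu$ be the uniform mixture of the laws of $y+\nu G$ over $y\in\mathcal C$, and let $Z_1,\dots,Z_M$ be public independent samples from $\mu$.*

*A source holding $y\in\mathcal C$ can choose an index $I$ so that $(Z_1,\dots,Z_M,I)$ is within total variation distance $\eta/2$ of the following* ideal *law: $I$ is uniform, $Z_I=y+\nu G$, and the other entries are independent samples from $\mu$.*

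**Protocol for Each Data Source.** Let
$$W_0=\max\{1,\lfloor\lambda W/4\rfloor\},\qquad \ell=\lfloor\log(W/W_0)\rfloor,\qquad W_i=2^iW_0\quad(0\le i\le\ell).$$
Then $W/W_0\le8/\lambda$, so $\ell+1\le\log(16/\lambda)$. Put
$$\lambda_i=\frac{\lambda W}{4(\ell+1)W_i},\qquad \nu=\sqrt{\ell+1}\,\Delta(D)\tau,\qquad \eta=\frac{\min\{\delta,\beta\}}{4k(\ell+1)}.$$
On every aligned block of length $W_i$, the source runs Theorem 1 with $N=W$ and relative error $\lambda_i$. When the block ends, it sends the index from Lemma 5 and discards the sketch. Here $\mathcal C$ is the set of possible sketch outputs, and every source and block has its own public list.

**Algorithm for the Aggregator.** Take the union of the length-$W_0$ blocks contained in the window, and partition it into maximal dyadic blocks. There are at most two of each level. Output the sum of the vectors $Z_I$ over these blocks and all sources.

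*Proof of Theorem 3.* **Privacy.** One item affects $\ell+1$ sketches, whose concatenation has sensitivity at most $\sqrt{\ell+1}\,\Delta(D)$. Under the ideal law, their lists and indices are a post-processing of the Gaussian mechanism, and so are $(\epsilon,\delta/2)$-differentially private. Passing to the real law adds at most $(1+e^\epsilon)(\ell+1)\eta/2\le\delta/2$ to the second parameter. All other lists and indices are independent of these, and have the same law under both streams.

**Utility.** In each stream, the chosen blocks omit at most $2(W_0-1)\le\lambda W/2$ items of the window. Their sketches contribute error at most $\sum_i2\lambda_iW_i=\lambda W/2$.

The estimate uses at most $2k(\ell+1)$ messages. Replacing their law by the ideal one changes probabilities by at most $k(\ell+1)\eta\le\beta/2$. Under the ideal law, the total noise is distributed as $aG$ with $a\le\nu\sqrt{2k(\ell+1)}$. Its seminorm is at most $ag_\beta$ with probability at least $1-\beta/2$.

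**Memory and Communication.** Write $A=A(W,D)$. Since $\ell\le\log W$, we have $\lambda_i/A\ge\alpha_i$, where $\alpha_i=(\lambda/A')(W/W_i)\in[\lambda/A',1]$. A level-$i$ sketch therefore uses $s_i\le A\,H_W(\alpha_i)$ bits, and
$$(W/W_i)\,s_i\le A\,H^*(\lambda/A').$$
One sketch per level is kept at a time, which gives the memory bound. In $W$ steps, at most $2W/W_i$ blocks of level $i$ end. Each costs at most $s_i+2\log(1/\eta)+2$ bits. Summing over $i$ gives the communication bound. □

## 5 An Application

Let $f(z)=\sum_{j=1}^pa_jz^j$ with $\sum_j|a_j|\le1$. Points $w_1,\dots,w_n$ arrive from the unit ball of $\mathbb R^d$. We wish to release the whole function
$$q\longmapsto\sum_{t=1}^nf(\langle w_t,q\rangle),\qquad|q|\le1,$$
with small maximum error.

The choice $f(z)=z^2$ gives covariance in spectral norm, and $f(z)=z^p$ gives moment tensors. The logistic loss $\ln(1+e^{-z})$ and the Gaussian kernel on the sphere, $e^{z-1}$, are also covered. For both, truncating the Taylor series at degree $O(\log(2/\lambda))$ costs error $\lambda$ per item, and the constant term is public.

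Take $V=\bigoplus_{j=1}^p(\mathbb R^d)^{\otimes j}$, and define
$$\varphi(w)=\big(\sqrt{|a_j|}\,w^{\otimes j}\big)_j,\qquad \psi(q)=\big(\mathrm{sgn}(a_j)\sqrt{|a_j|}\,q^{\otimes j}\big)_j.$$
Then $\langle\varphi(w),\psi(q)\rangle=f(\langle w,q\rangle)$. The items are the vectors $\varphi(w)$, and the seminorm is $\|z\|=\sup_{|q|\le1}|\langle z,\psi(q)\rangle|$. The next lemma is proved in Appendix D.

**Lemma 6.** *For all $n$ and $0<\lambda\le1$,*
$$\mathbb E\|G\|=O\big(\sqrt{d\log(2p)}\big),\qquad H_n(\lambda)=O\Big(p^2\Big(\frac d\lambda+\frac1{\lambda^3}\Big)\log\frac{2p}\lambda\Big).$$

**Corollary 2.** *Fix $\gamma>0$, let $0<\lambda\le1$, and put $E_0=\sqrt{d\log(2p)\log(4/\delta)}/\epsilon$. The function above can be released in one pass with $(\epsilon,\delta)$-differential privacy, expected maximum error $\lambda n+O_\gamma(E_0)$, and memory*
$$O_\gamma\Big(p^2\log\frac{2p}\lambda\cdot\Big(\frac d\lambda+\frac1{\lambda^3}\Big)\cdot\big((E_0/\lambda)^\gamma+\log^5n\big)\Big).$$

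*Proof.* Apply Theorem 2 with $D=\lceil15/\gamma\rceil$, so that $A^*=O_\gamma((E_0/\lambda)^{\gamma/5}+\log n)$. By Lemma 6, $A^*H_n(\lambda/A^*)$ is $O((A^*)^5)$ times the bound stated there for $H_n(\lambda)$. □

When $d\ge\lambda^{-2}$, the main factor is $d/\lambda$. For covariance, this many bits are needed even without privacy [15]. Additive error of order $\sqrt d$, up to logarithmic factors, is needed already for $f(z)=z$ when $\epsilon$ is constant and $\delta=o(1/n)$ [5].

For comparison, buffering enough points to privatize them as a batch takes about $d^{3/2}/(\lambda\epsilon)$ words. A random linear sketch that preserves Euclidean distances between averages to precision $\lambda$ uses about $d/\lambda^2$ words.

## 6 Conclusion

Every vector sum problem has a deterministic summary that is stable in Euclidean norm. Its memory is within a subpolynomial factor of the non-private optimum at a subpolynomially finer accuracy. The summarize-then-perturb paradigm therefore applies to all such problems, with nearly the noise of the exact Gaussian mechanism. We leave open whether the overhead can be made polylogarithmic, when the rounding can be computed efficiently, and whether adaptive mechanisms admit a similar theorem.

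## A Proof of Lemma 1

(1) Fix $m\le n$. Take a maximal subset $S\subseteq K_m$ whose pairwise $\|\cdot\|$-distances exceed $2\lambda$. It is a $2\lambda$-net. Choose one stream with each average in $S$.

Some fixing of the randomness makes the algorithm correct on at least two thirds of these streams. Regard the output as read from the final state. No output is correct for two of the streams, so there are at least $2|S|/3$ final states. Maximizing over $m$ proves the claim.

(2) Let $\lambda'=\lambda/(1+\log n)$. A block of $2^j$ items is represented by a point of a smallest $\lambda'$-net of $K_{2^j}$. When two blocks of equal size are complete, their representatives have a midpoint in $K_{2^{j+1}}$, which we round to the next net.

A level-$j$ representative is then within $(j+1)\lambda'\le\lambda$ of its block's average. At most $1+\log n$ representatives are stored. We output their sum, weighted by block size. □

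## B Proofs for Stable Rounding

*Proof of Lemma 3.* Let $C$ be the set of centers of the covering balls. Fact 1 gives a map $\mathrm{enc}:C\to\mathbb R^\kappa$ that is $(1+\theta)$-Lipschitz and has a 1-Lipschitz inverse $\mathrm{dec}$ on its image. Extend both maps by Fact 2, and put $P=\mathrm{dec}\circ\mathrm{enc}$.

The map $P$ is $(1+\theta)$-Lipschitz and fixes $C$. If $|y-z|\le r$ with $z\in C$, then
$$|P(y)-y|\le(1+\theta)r+r\le3r.$$
The set $\mathrm{enc}(Y)$ lies in at most $2^h$ balls of radius $2r$ in $\mathbb R^\kappa$. Cover each by at most $(1+4r/\rho)^\kappa$ balls of radius $\rho$ using Fact 3, and apply $\mathrm{dec}$. □

*Proof of Lemma 4.* If $z$ is the point of a closed convex set $C$ nearest to $p$, then
$$\langle p-z,w-z\rangle\le0\quad\text{for all }w\in C.\tag{1}$$
Expanding $|p-w|^2$ gives
$$|w-z|^2\le|p-w|^2-|p-z|^2.\tag{2}$$

(a) Every term of the average lies in the convex set $B(x,t+4L)$.

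(b) By convexity it suffices to treat one radius $s$. Let $z=T_s(x,p)$ and $z'=T_s(x',p')$. Write $\dot x=x-x'$, $\dot p=p-p'$ and $\dot z=z-z'$.

Apply (1) to $z$ with $w=z'+\dot x\in B(x,s)$, and to $z'$ with $w=z-\dot x\in B(x',s)$. Adding the two inequalities gives $\langle\dot z-\dot p,\dot z-\dot x\rangle\le0$. Hence
$$|\dot z|^2\le\langle\dot z,\dot x+\dot p\rangle-\langle\dot x,\dot p\rangle\le\tfrac12|\dot z|^2+\tfrac12|\dot x+\dot p|^2-\langle\dot x,\dot p\rangle.$$
This rearranges to $|\dot z|^2\le|\dot x|^2+|\dot p|^2$.

(c) Put $\phi(s)=\mathrm{dist}(p,B(x',s))^2$. For $s\ge2$ and $y\in\{x,x'\}$,
$$B(x',s-2)\subseteq B(y,s)\subseteq B(x',s+2).$$
Apply (2) with $C=B(x',s+2)$ and $w=T_s(y,p)$. The first inclusion gives $|p-w|^2\le\phi(s-2)$, so
$$|T_s(y,p)-T_{s+2}(x',p)|^2\le\phi(s-2)-\phi(s+2).$$
Using this for both choices of $y$, we get
$$|T_s(x,p)-T_s(x',p)|^2\le4\big(\phi(s-2)-\phi(s+2)\big).$$
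Over $s=t+4i-2$ for $i=1,\dots,L$, the right sides telescope to at most $4\phi(t)$. By convexity of $|\cdot|^2$,
$$|F_t(x,p)-F_t(x',p)|^2\le4\phi(t)/L.\qquad\square$$

## C Proofs for the Private Mechanisms

*Proof of Corollary 1.* On the span of $\mathcal U$, let $\|\cdot\|_K$ be the norm with unit ball $K$, and define
$$\|z\|'=\max\{A\|z\|/\lambda,\ \|z\|_K\}.$$
Points of $K_m$ are at $\|\cdot\|_K$-distance at most 2 from each other. Thus a $(\lambda/A)$-net of $K_m$ for $\|\cdot\|$ is a 2-net for $\|\cdot\|'$.

Apply Theorem 1 to $\|\cdot\|'$ with $N=n$ and relative error $2A$. It uses at most $A\,H_n(\lambda/A)$ bits. Its output $y$ satisfies $\|y-\mathrm{sum}(\sigma)\|\le2\lambda n$ and $y\in(1+2A)nK\subseteq3A\,nK$. Release
$$3A\cdot\mathrm{Dec}\big(y/(3A)+2\tau G\big).$$
The vector $y/(3A)$ has sensitivity at most $\Delta(D)/(3A)\le2$, so the release is private. This vector lies in $nK$, so the release is within expected distance $3AE'$ of $y$. □

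*Proof of Lemma 5.* Let $\omega$ be the density of $y+\nu G$ with respect to $\mu$. Then $0<\omega\le|\mathcal C|$ and $\mathbb E_\mu\omega=1$, so $\mathrm{Var}_\mu(\omega)\le|\mathcal C|$. The source chooses $I=i$ with probability proportional to $\omega(Z_i)$.

With respect to $\mu^M$ times counting measure, the real law has density $\omega(Z_i)/\sum_j\omega(Z_j)$, and the ideal law has density $\omega(Z_i)/M$. Their $L_1$ distance is
$$\mathbb E_{\mu^M}\Big|1-\frac1M\sum_j\omega(Z_j)\Big|\le\sqrt{|\mathcal C|/M}\le\eta.\qquad\square$$

## D Proof of Lemma 6

**Noise.** We have $\psi(0)=0$, $|\psi(q)|\le1$ and $|\psi(q)-\psi(q')|\le p|q-q'|$. By Fact 3, the set of vectors $\pm\psi(q)$ is covered by $2(3p/r)^d$ Euclidean balls of radius $r\le1$. Dudley's inequality [10] bounds the expected supremum of $\langle G,\cdot\rangle$ over this set by a constant times the integral of the square root of the logarithm of the covering number. This is $O(\sqrt{d\log(2p)})$.

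**Entropy.** Let $x=\frac1m\sum_t\varphi(w_t)$. We approximate $x$ in three steps, each with error at most $\lambda/6$ in $\|\cdot\|$.

*Projection.* View $M_j=\frac1m\sum_tw_t^{\otimes j}$ as a $d\times d^{j-1}$ matrix. Its singular values sum to at most 1, so at most $1/\xi$ of them exceed $\xi=\lambda/(6p)$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors, over all $j\le p$. Its rank is at most $r=\lfloor6p^2/\lambda\rfloor$.

For $|q|\le1$, expand $q^{\otimes j}-(\Pi q)^{\otimes j}$ as a telescoping sum of $j$ product tensors. Each has one factor $q-\Pi q$, and all factors have length at most 1. Since $M_j$ is symmetric, each has inner product at most $\xi$ in absolute value with $M_j$. Replacing every $w_t$ by $\Pi w_t$ therefore changes $x$ by at most $p\xi=\lambda/6$.

*Sampling.* Draw $s=\lceil36/\lambda^2\rceil$ of the vectors $\varphi(\Pi w_t)$ independently and uniformly. Their average has mean squared Euclidean error at most $1/s$. Since $\|\cdot\|\le|\cdot|$, some sample has error at most $\lambda/6$.

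*Discretization.* Write the sampled points as $Yv_1,\dots,Yv_s$. Here $Y$ is a $d\times r$ matrix of operator norm at most 1, and each $v_i$ lies in the unit ball of $\mathbb R^r$. By Fact 3, round $Y$ and each $v_i$ within their unit balls to precision $\zeta=\lambda/(12p)$. Since $f$ is $p$-Lipschitz on $[-1,1]$, the error is at most $2p\zeta=\lambda/6$.

There are at most $(3/\zeta)^{r(d+s)}$ outcomes, and the balls $B(\cdot,\lambda/2)$ around them cover $K_m$. Choosing a point of $K_m$ in each ball that meets it gives a $\lambda$-net. The logarithm of its size is at most $r(d+s)\log(36p/\lambda)$, which proves the bound. □
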